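\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Err}{\mathrm{Err}}
\title{Flooring Zero Counts in Dual System Estimation\\ and How Small the Floor Must Be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

Dual system estimation links two incomplete lists of a population in order to estimate how many people are on neither. When each list also sorts people into categories, some of them not fully reported, the maximal loglinear model of \cite{vdh18,vdh22} can be fitted with the EM algorithm. Lu \cite{lu} showed that a much cheaper fixed point method gives a fixed point of EM, provided certain counts are all positive. Finely divided tables often violate this condition. For them, Lu suggests raising every zero count to a small floor $\delta$, conjectures a continuity property that would justify doing so, and leaves the accuracy of the result open.

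This paper determines how far that remedy can be taken. The continuity conjecture is false for a $2\times2$ table whose likelihood has many maximizers. The main results therefore concern \emph{regular} data: the maximizer is unique, its matched row and column totals are positive, and every category occurs among the records found on its own source only. For such data the floored estimate of the population size does converge to the maximum likelihood estimate as $\delta\to0$. How small $\delta$ must be then depends on the codes used for incomplete answers, where a code is identified with the set of categories that it leaves possible. Fix the categories and the codes, and let $n$ be the number of records.
\begin{itemize}
\item Suppose no intersection of codes is a single category, as when each source has one code meaning ``unknown''. Then a floor of order $\varepsilon^2/n^4$ guarantees relative error $\varepsilon$. For small $\varepsilon$ and tables of size at least $4\times3$, this order is also necessary in the worst case.
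\item Suppose two codes intersect in a single category, as when categories combine two attributes and either can be left blank. If both sources have at least $4L+3$ categories, there are arbitrarily large regular data sets whose estimate is at most $2n$, while every floor between $n^{-2^L}$ and $1$ returns at least a constant times $n^2$. An upper bound shows that an exponent of $n$ that is exponential in the number of nonzero counts is the worst possible.
\end{itemize}
For instance, let both sources use the $5\times5\times4\times2=200$ categories imagined in \cite{lu}. The exponent of $1/n$ in the required floor is $4$ if a category is either reported in full or not at all. It is at least $2^{49}$ if single attributes can be missing. These are worst-case statements for large $n$, and no claim is made about typical census data.

Boundary estimates for completely classified tables are treated in \cite{fr}, and the algebraic degree of the estimate for a two-way table with partially classified margins is computed in \cite{hs}. Flooring amounts to adding a logarithmic barrier to the likelihood, and errors of order $\sqrt\delta$ are familiar for barriers at degenerate optima \cite{wo}. Zhao \cite{zhao} uses Hoffman's theorem, as is done below, to obtain an error bound for likelihoods of the present type. The constants in these last two results depend on the instance. The contribution here is the worst-case dependence on the sample size, and above all the two lower bounds.

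The model and two examples come first, followed by the assumptions and the three theorems. Their proofs rely on lemmas collected in the last section.

\section{Loglinear Model with Partially Known Categories}

The notation follows \cite{lu}. Sources $A$ and $B$ have $n_A\geq2$ and $n_B\geq2$ categories, called rows and columns. A \emph{code} of a source is a set of at least two of its categories. The set of all its categories is always a code, written $-1$. An \emph{answer} is a single category or a code. The categories and codes together form the \emph{layout}. The \emph{standard} layout, used for the New Zealand data in \cite{lu,vdh22}, has no codes besides $-1$.

For all answers $\alpha$ of $A$ and $\beta$ of $B$, the data contain a count $x_{1,1,\alpha,\beta}$ of matched records, a count $x_{1,0,\alpha,-1}$ of records on $A$ only, and a count $x_{0,1,-1,\beta}$ of records on $B$ only. Each count can be distributed over the product of its two answers within its own quadrant, so the structural assumptions of \cite{lu} hold. A matched record is \emph{complete} if both answers are single categories, and a cell with no complete record is \emph{empty}. Write $J=|Ind_{data}|$ for the number of counts and $n$ for their sum. Counts are nonnegative integers unless stated otherwise.

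A table $\mathbf y$ in the maximal model $[Ab][Ba][ab]$ is determined by
\[
z_{k,\ell}=y_{1,1,k,\ell},\qquad f_k=y_{1,0,k,:},\qquad g_\ell=y_{0,1,:,\ell},
\]
where a colon denotes summation. These are smooth coordinates on the model, and they take arbitrary positive values \cite[Section 5]{lu}. The total of the table, which is the population size, equals
\begin{equation}\label{eq:N}
N(\bz,\bff,\bg)=\sum_{k,\ell}z_{k,\ell}+\sum_kf_k+\sum_\ell g_\ell+\sum_{k,\ell}f_kg_\ell\,\omega_{k,\ell},
\qquad \omega_{k,\ell}:=\frac{z_{k,\ell}}{z_{k,:}\,z_{:,\ell}}.
\end{equation}
With ignorable nonresponse, the observed log-likelihood is $F_{1,1}(\bz)+F_{1,0}(\bff)+F_{0,1}(\bg)$. All three summands have the form
\begin{equation}\label{eq:F}
F(\bz)=\sum_{S:\,x_S>0}x_S\log z(S)-\sum_iz_i,\qquad z(S):=\sum_{i\in S}z_i.
\end{equation}
Here $S$ ranges over the rectangles $\alpha\times\beta$ for $F_{1,1}$, and over the answers of one source for the other two. A set with $x_S>0$ is called \emph{observed}. The \emph{slack} of coordinate $i$ is
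\begin{equation}\label{eq:slack}
\sigma_i(\bz):=-\frac{\partial F}{\partial z_i}=1-\sum_{S\ni i:\,x_S>0}\frac{x_S}{z(S)}.
\end{equation}
Each of the maps $DIST_{match}$, $DIST_{B=0}$ and $DIST_{A=0}$ of \cite{lu} is the self-consistency step $z_i\mapsto z_i(1-\sigma_i(\bz))$ of Turnbull \cite{turnbull}. Its positive fixed points are the positive maximizers of the concave function $F$.

\section{Flooring and the Continuity Conjecture}\label{sec:cont}

In this notation, the Positive Assumptions P1--P3 of \cite{lu} say that every singleton is observed in each of the three functions. The functions are then strictly concave, and each map has exactly one positive fixed point. The EM algorithm also has only one fixed point. Indeed, at a fixed point the score equations of its Poisson regression say that the gradient of the observed log-likelihood vanishes, and in the coordinates $(\bz,\bff,\bg)$ this happens only once.

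For $0<\delta\leq1$, the \emph{floored} data $\max\{\delta,x_{\mathbf u}\}$, $\mathbf u\in Ind_{data}$, satisfy P1--P3. Denote their exact fixed points by $\bz^\delta,\bff^\delta,\bg^\delta$, and put
\[
N^\delta:=N(\bz^\delta,\bff^\delta,\bg^\delta),\qquad \eta:=\sqrt{J\delta}.
\]

The conjecture in \cite[Section 4]{lu} is that a fixed point of EM, and the output of the faster method, can be chosen as continuous functions of real-valued data. Neither choice is possible. In the standard $2\times2$ layout, take
\[
x_{1,1,k,-1}=x_{1,1,-1,\ell}=1\quad(k,\ell=1,2),\qquad
(x_{1,1,k,\ell})_{k,\ell}=tZ_\theta,\qquad
Z_\theta:=\begin{pmatrix}\theta&2-\theta\\2-\theta&\theta\end{pmatrix},
\]
with $t>0$ and $0<\theta<2$. On each source let the single-source counts of the two categories be $T>1$ and $1$, and let all other counts be zero. Then P1--P3 hold, and substitution in (\ref{eq:slack}) shows that the fixed point has $\bz=(1+t)Z_\theta$. As $t\to0$ the data tend to a limit that does not involve $\theta$. The estimated number missed by both sources, however, tends to $T+\theta(T-1)^2/4$.

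For the limiting data, every $Z_\theta$ maximizes $F_{1,1}$. The likelihood thus offers no single population size for flooring to approximate, and such data will be excluded.

\section{A Table That Is Sensitive to the Floor}\label{sec:example}

Uniqueness does not make the floor harmless. Table \ref{tab:example} gives matched counts that depend on an integer $T\geq2$, together with their unique maximizer $\bz^*$. Let the single-source counts be $T$ for row 1 and for column 1, and $1$ for every other category.

\begin{table}[h!]
\centering
\begin{tabular}{c|ccc|c}
$x_{1,1,a,b}$&$b=1$&$b=2$&$b=3$&$b=-1$\\\hline
$a=1$&0&0&0&1\\
$a=2$&0&0&1&$T$\\
$a=3$&0&1&2&$2T-2$\\
$a=4$&1&$T-1$&0&$T-1$\\\hline
$a=-1$&2&$3T-2$&$2T-2$&0
\end{tabular}
\qquad
\begin{tabular}{c|ccc|c}
$z^*_{a,b}$&$b=1$&$b=2$&$b=3$&total\\\hline
$a=1$&$2/T$&$2-2/T$&0&2\\
$a=2$&0&0&$2T$&$2T$\\
$a=3$&0&$2T$&$2T$&$4T$\\
$a=4$&$4-2/T$&$4T-6+2/T$&0&$4T-2$\\\hline
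total&4&$6T-4$&$4T$&$10T$
\end{tabular}
\caption{Matched counts (left) and the maximizer of $F_{1,1}$ (right).}
\label{tab:example}
\end{table}

The following informal calculation explains the exponent $4$, and is made rigorous in Section \ref{sec:proof1}. Alternately add and subtract an amount $h$ along the cells
\begin{equation}\label{eq:cycle}
(2,1),\ (1,1),\ (1,2),\ (3,2),\ (3,3),\ (2,3).
\end{equation}
No margin changes. The only observed cells affected have size $2T$ and counts at most $2$, so the log-likelihood falls by an amount of order $h^2/T^2$. The floor adds a term $\delta\log h$ for cell $(2,1)$, and so pushes $h$ to order $T\sqrt\delta$. Cell $(1,1)$ loses this amount, and its coefficient in (\ref{eq:N}) is $T^2/8$. An estimate of order $T$ therefore moves by an amount of order $T^3\sqrt\delta$.

\section{Assumptions}

A data set is \emph{regular} if it satisfies the following two conditions.
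\begin{enumerate}[label=R\arabic*]
\item\label{R1} The function $F_{1,1}$ has a unique maximizer $\bz^*$ among nonnegative tables, and every row and column total of $\bz^*$ is positive.
\item\label{R2} For all categories $k$ and $\ell$, $x_{1,0,k,-1}\geq1$ and $x_{0,1,-1,\ell}\geq1$.
\end{enumerate}
Assumption \ref{R2} restates P2 and P3 of \cite{lu}, and gives unique maximizers $\bff^*$ and $\bg^*$. Assumption \ref{R1} weakens P1. It allows empty cells and fitted zeros, while keeping (\ref{eq:N}) defined and unambiguous. Put $\hat N:=N(\bz^*,\bff^*,\bg^*)$, which is at least $n$. The functions (\ref{eq:F}) have compact upper level sets, so the population size tends to $\hat N$ along every sequence of model tables whose likelihood tends to the supremum. For a fixed layout, the worst-case error of flooring is
\[
\Err(n,\delta):=\sup\left\{\frac{|N^\delta-\hat N|}{\hat N}:\ \text{regular data sets with at most $n$ records}\right\}.
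\]

The remaining condition concerns the layout. A category $k$ of either source is \emph{isolated by $m$ codes} if $C_1\cap\dots\cap C_m=\{k\}$ for some codes $C_1,\dots,C_m$ of that source. No category is isolated in the standard layout, or when the codes are the groups of a hierarchical classification. In contrast, ``age group 1, sex not stated'' and ``female, age not stated'' isolate a category.

Throughout, $c,C,n_0,\delta_0$ and the constants implied by $O(\cdot)$ are positive and depend only on the layout.

\begin{theorem}\label{thm:four}
Fix a layout.
\begin{enumerate}[label=(\alph*)]
\item If no category is isolated, then
\[
\Err(n,\delta)\leq Cn^2\sqrt\delta\qquad\text{for }0<\delta\leq1/(4J).
\]
For the standard layout one can take $C=7\sqrt J$.
\item If $n_A\geq4$ and $n_B\geq3$, then
\[
\Err(n,\delta)\geq c\min\{1,n^2\sqrt\delta\}\qquad\text{for }n\geq n_0\text{ and }0<\delta\leq\delta_0.
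\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:proof1}.\end{proof}

\begin{theorem}\label{thm:exp}
Fix a layout in which a category of $A$ is isolated by $m$ codes. Let $L\geq1$ be an integer with
\[
n_A\geq m(2L+1)+1,\qquad n_B\geq4L+3.
\]
Then there are regular data sets with arbitrarily large $n$ for which
\[
\hat N\leq2n,\qquad\text{but}\qquad N^\delta\geq cn^2\quad\text{for every }\delta\in\big[n^{-2^L},1\big].
\]
Their number of nonzero matched counts is at most an absolute constant times $n_A+n_B$.
\end{theorem}
\begin{proof}See Section \ref{sec:proof2}.\end{proof}

\begin{theorem}\label{thm:upper}
Fix any layout, and let $0<\varepsilon\leq1$. A regular data set with $n$ records and $s$ nonzero matched counts satisfies $|N^\delta-\hat N|\leq\varepsilon\hat N$ whenever $0<\delta\leq c\,\varepsilon^2n^{-2^{11s}}$.
\end{theorem}
\begin{proof}See Section \ref{sec:proof3}.\end{proof}

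The two sources can be exchanged in Theorem \ref{thm:exp}. For large $K\times K$ layouts with a bounded number of codes, the first two theorems therefore give a dichotomy. The exponent of $1/n$ in the required floor is exactly $4$ if no category is isolated, and is at least $2^{\Omega(K)}$ otherwise. Taking $m=2$ and $K=4L+3$ gives $s=O(L)$ with an absolute constant, so the exponential dependence on $s$ in Theorem \ref{thm:upper} cannot be improved. Theorem \ref{thm:exp} gives no exponential bound when isolating a category takes a number of codes comparable to the number of categories, and that case is left open.

\section{Proof of Theorem \ref{thm:four}}\label{sec:proof1}

\begin{proof}
\textbf{Part 1} For (a), it is first shown that every row contains an observed set. Suppose row $k$ does not. Since $k$ is not isolated, some $k'\neq k$ belongs to every code that contains $k$. Every observed set containing $(k,\ell)$ then contains $(k',\ell)$. Moving the entries of row $k$ of $\bz^*$ into row $k'$ therefore does not decrease $F_{1,1}$, which contradicts \ref{R1}. The same argument applies to columns.

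By Lemma \ref{lem:kkt}, all row and column totals of $\bz^*$ and $\bz^\delta$ are consequently at least $1$. Since $\eta\leq1/2$, Lemmas \ref{lem:cells} and \ref{lem:N} with $\mu=1$ give $|N^\delta-\hat N|=O(n^3\eta)$. For the standard layout they give
\[
|N^\delta-\hat N|\leq\eta^2+\tfrac{21}4n^3\eta+\tfrac32n^2\eta\leq7n^3\eta.
\]
Dividing by $\hat N\geq n$ proves (a).

\textbf{Part 2} For (b), take the data of Section \ref{sec:example}, with zero counts for any further codes. For each row $k>4$, add one complete record at $(k,2)$ and increase $x_{1,1,-1,2}$ by one. For each column $\ell>3$, add one complete record at $(2,\ell)$ and increase $x_{1,1,2,-1}$ by one. Extend $\bz^*$ by the value $2$ in these cells and $0$ in the other new cells. New categories get single-source count $1$. There are $12T+O(1)$ records.

Write $u_k=x_{1,1,k,-1}/z_{k,:}$ and $v_\ell=x_{1,1,-1,\ell}/z_{:,\ell}$. Then
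\begin{equation}\label{eq:uv}
\sigma_{k,\ell}=1-u_k-v_\ell-x_{1,1,k,\ell}/z_{k,\ell},
\end{equation}
where the last term is omitted for empty cells. At $\bz^*$,
\[
\mathbf u=\left(\tfrac12,\tfrac12,\tfrac{T-1}{2T},\tfrac{T-1}{4T-2},0,\dots,0\right),\qquad
\mathbf v=\left(\tfrac12,\tfrac12,\tfrac{T-1}{2T},0,\dots,0\right).
\]
Substitution shows that the slack is zero on the nonempty cells and on $\{1,2\}\times\{1,2\}$, and positive elsewhere. By Lemma \ref{lem:kkt}, $\bz^*$ is a maximizer, and any other maximizer agrees with it on observed sets and on every cell outside this $2\times2$ block. The total of row 2 forces $z_{2,1}=z_{2,2}=0$, and the totals of columns 1 and 2 then determine the rest. So the data are regular.

\textbf{Part 3} Suppose $\eta\leq T^{-2}$, and write $\sigma^\delta=\sigma(\bz^\delta)$. In the alternating sum of (\ref{eq:uv}) along (\ref{eq:cycle}), all $u_k$ and $v_\ell$ cancel:
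\[
\sigma^\delta_{2,1}-\sigma^\delta_{1,1}+\sigma^\delta_{1,2}-\sigma^\delta_{3,2}+\sigma^\delta_{3,3}-\sigma^\delta_{2,3}
=\frac1{z^\delta_{3,2}}-\frac2{z^\delta_{3,3}}+\frac1{z^\delta_{2,3}}\leq\frac{4\eta}T.
\]
The inequality is from Lemma \ref{lem:floor}(c), since the three cells equal $2T$ in $\bz^*$. By parts (a) and (b) of that lemma, all $\sigma_i^\delta$ are nonnegative and $\sum_i\sigma_i^\delta z_i^*\leq\eta^2$. Hence
$\sigma^\delta_{1,1}+\sigma^\delta_{3,2}+\sigma^\delta_{2,3}\leq T\eta^2/2\leq\eta/T$.
It follows that $\sigma^\delta_{2,1}\leq5\eta/T$, and so
\[
z^\delta_{2,1}\geq\frac\delta{\sigma^\delta_{2,1}}\geq\frac{T\eta}{5J}.
\]
Column 1 and cell $(4,1)$ are observed, so Lemma \ref{lem:floor}(c) now gives
\[
z^\delta_{1,1}\leq z^\delta_{:,1}-z^\delta_{4,1}-z^\delta_{2,1}\leq\frac2T+16\eta-\frac{T\eta}{5J}.
\]

Each of $f_1,g_1,z_{1,:},z_{:,1}$ is the total of an observed set. After flooring, the coefficient of $z_{1,1}$ in the last sum of (\ref{eq:N}) is therefore $(T^2/8)(1+O(\eta))$. The $(1,1)$ term, which equals $T/4$ at the maximizer, falls by at least $T^3\eta/(40J)-O(T^2\eta)$.

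Every row and column contains an observed set, so Lemma \ref{lem:N} applies with $\mu=1$. Every other term has $f_k^*g_\ell^*\leq T$ and $\omega^*_{k,\ell}\leq1$, and Lemmas \ref{lem:cells} and \ref{lem:N} give $|\omega^\delta_{k,\ell}-\omega^*_{k,\ell}|=O(T\eta)$. Such a term changes by $O(T^2\eta)$. The first three sums in (\ref{eq:N}) change by at most $\eta^2$ in total. Thus
\[
\hat N=O(T),\qquad \hat N-N^\delta\geq\frac{T^3\eta}{40J}-O(T^2\eta),
\]
and the relative error is at least a constant times $T^2\eta$ once $T$ is large. Choosing $T=\lfloor\min\{n/13,\eta^{-1/2}\}\rfloor$ proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:exp}}\label{sec:proof2}

The isolated category will receive an extremely small matched total, all of it in one column, and the floor will divert a fixed share of that row to another column. The small total is produced by pairs of rows, with the difference in each pair at most the square of the previous one. Repeated squaring is the usual source of very small solutions of polynomial systems; see \cite[Example 13]{jpt}. The pattern that joins consecutive pairs is borrowed from the parity gadget of Cai, F\"urer and Immerman \cite{cfi}.

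\begin{proof}
\textbf{Part 1 (the data)} Let $C_1\cap\dots\cap C_m=\{k_*\}$. Passing to a subfamily preserves the hypotheses, so assume that no code can be omitted. Then $m\geq2$, and for each $j$ there is a row $p_j$ that lies in all of these codes except $C_j$. The complements of the codes cover $n_A-1$ rows. After relabelling, at least $2L+1$ rows therefore lie outside $C_1$.

Choose distinct rows $k_t^+,k_t^-$ for $0\leq t<L$, outside $C_1$ and different from $p_1$. Put $k_L^-=p_1$ and $k_L^+=p_2$. These are the \emph{chain rows}, and $t$ is their \emph{level}. Let $R=n_A^2$, let $T$ be a large integer, and attach two numbers to each chain row:
\[
\begin{array}{c|cccc}
k&k_0^+&k_0^-&k_t^\pm\ (0<t<L)&k_L^\pm\\\hline
R_k&T&T&1&R\\
X_k&6T&6T+1&1&3R
\end{array}
\]
Set aside $4L$ \emph{linking} columns other than columns 1, 2 and 3. Column 1 and any columns left over are \emph{plain}. The records are as follows.
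\begin{enumerate}
\item Each level $t\geq1$ has four linking columns. Each of these holds one record with $a=-1$ and three complete records. The rows of the complete records, listed with multiplicity, are
\[
(k_{t-1}^+,k_{t-1}^+,k_t^-),\quad(k_{t-1}^-,k_{t-1}^-,k_t^-),\quad(k_{t-1}^+,k_{t-1}^-,k_t^+),\quad(k_{t-1}^+,k_{t-1}^-,k_t^+).
\]
\item Each chain row $k\neq p_2$ has $R_k$ matched records with $b=-1$. There are also $R$ matched records with $a=C_1$ and $b=-1$. Their rectangle is denoted by $Q$.
\item For $2\leq j\leq m$ there is one record on $C_j\times\{2\}$.
\item For $1\leq j\leq m$ there are $m-1$ records on $C_j\times\{3\}$ and one complete record at $(p_j,3)$.
\item Plain columns hold only complete records. Row $k_0^+$ has $6T$ of them, with at least one in each plain column. All others are in column 1. Row $k_0^-$ has $6T+1$, row $p_1$ has $3R-(2m-1)$, and row $p_2$ has $3R-m(m-1)-(|C_1|-2)$. Row $k_*$ has none, and every other row has one.
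\item The single-source counts are $T$ for row $k_*$ and for column 3, and $1$ for every other category.
\end{enumerate}
All remaining counts are zero. Then \ref{R2} holds, $n=16T+O(1)$, and the number of nonzero matched counts is as claimed.

\textbf{Part 2 (a dual problem)} Let $E$ be the symmetric convex function of Lemma \ref{lem:E}. For numbers $u_k\in(0,1)$ indexed by the chain rows, define
\[
\Psi(\mathbf u)=\sum_k\big[-R_k\log u_k-X_k\log(1-u_k)\big]+\sum_{(k,k',k'')}E(u_k,u_{k'},u_{k''}),
\]
where the second sum runs over the $4L$ triples of item 1. This function tends to infinity at the boundary of the cube. It therefore has a minimizer $\mathbf u$ subject to $u_{p_1}=u_{p_2}$. Call this common value $\bar u$.

For a linking column $\ell$, let $v_\ell$ be the minimizing $v$ in the definition of its term $E$. For a plain column put $v_\ell=0$. For each chain row, define
\[
M_k=\frac{X_k}{1-u_k}+\sum_{\ell\text{ linking}}\frac{x_{1,1,k,\ell}}{1-u_k-v_\ell},
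\]
where terms with a zero count are omitted. By Lemma \ref{lem:E}, the stationarity conditions are
\begin{equation}\label{eq:stat}
\frac{R_k}{u_k}=M_k\quad\text{below level }L,\qquad\frac{2R}{\bar u}=M_{p_1}+M_{p_2}.
\end{equation}
A row of intermediate level has six complete records in linking columns. Hence $M_k\geq6R_k/(1-u_k)$ at every level below $L$, while $M_k\geq3R/(1-\bar u)$ at level $L$. These give $u_k\leq1/7$ and $\bar u\leq1/4$. Lemma \ref{lem:E} then gives $v_\ell\leq1/4$, so $M_k\leq4R+4\leq5R$ at level $L$. In summary,
\begin{equation}\label{eq:ranges}
u_k\leq\tfrac17\quad\text{below level }L,\qquad\tfrac15\leq\bar u\leq\tfrac14,\qquad v_\ell\leq\tfrac14.
\end{equation}

\textbf{Part 3 (repeated squaring)} Write $u_t^\pm$ for the value of $\mathbf u$ at $k_t^\pm$, and put $d_t=u_t^+-u_t^-$. Fix $t<L$. The four triples of level $t+1$ contribute to $\Psi$ the function
\[
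\Theta(\xi,\zeta)=E(\xi,\xi,u_{t+1}^-)+E(\zeta,\zeta,u_{t+1}^-)+2E(\xi,\zeta,u_{t+1}^+),
\]
evaluated at $(u_t^+,u_t^-)$. This function is convex and symmetric. Therefore $\Gamma_t:=(\partial_1\Theta-\partial_2\Theta)(u_t^+,u_t^-)$ is a nonnegative multiple of $d_t$.

Subtracting the two equations (\ref{eq:stat}) at level 0 gives
\[
\frac1{1-u_0^-}=\frac{Td_0}{u_0^+u_0^-}+\frac{6Td_0}{(1-u_0^+)(1-u_0^-)}+\Gamma_0.
\]
Every term on the right is a nonnegative multiple of $d_0$. With (\ref{eq:ranges}), this shows that $0<d_0\leq1/T$.

For $1\leq t\leq L$, put $G_t(\gamma)=2\,\partial_3E(u_{t-1}^+,u_{t-1}^-,\gamma)$, which is nondecreasing by convexity. The columns of level $t$ contribute $G_t(u_t^+)$ to $M_{k_t^+}$. Their contribution to $M_{k_t^-}$ is
\begin{equation}\label{eq:second}
\partial_3E(u_{t-1}^+,u_{t-1}^+,u_t^-)+\partial_3E(u_{t-1}^-,u_{t-1}^-,u_t^-)=G_t(u_t^-)+\kappa_td_{t-1}^2.
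\end{equation}
Here $\kappa_t$ is the average of $\partial_1\partial_2\partial_3E(\cdot,\cdot,u_t^-)$ over the square $[u_{t-1}^-,u_{t-1}^+]^2$, so $0<\kappa_t<2$ by Lemma \ref{lem:E}. For $0<t<L$, subtracting the two equations (\ref{eq:stat}) now gives
\[
\kappa_td_{t-1}^2=\frac{d_t}{u_t^+u_t^-}+\frac{d_t}{(1-u_t^+)(1-u_t^-)}+\big[G_t(u_t^+)-G_t(u_t^-)\big]+\Gamma_t.
\]
Again every term on the right is a nonnegative multiple of $d_t$, so $0<d_t\leq d_{t-1}^2$ by induction. At level $L$ both values equal $\bar u$, and (\ref{eq:second}) gives $M_{p_1}-M_{p_2}=\kappa_Ld_{L-1}^2$. Let $e$ be half of this difference. Then
\begin{equation}\label{eq:e}
0<e\leq T^{-2^L},\qquad M_{p_1}-e=M_{p_2}+e=R/\bar u.
\end{equation}

\textbf{Part 4 (the maximizer)} For a row outside the chain, put $u_k=\bar u$ if $k\in C_1$, and $u_k=0$ otherwise. In linking and plain columns let $z^*_{k,\ell}=x_{1,1,k,\ell}/(1-u_k-v_\ell)$. In columns 2 and 3 let
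\[
z^*_{k_*,2}=e,\qquad z^*_{p_1,2}=\frac{m-1}{1-\bar u}-e,\qquad z^*_{p_j,3}=\frac m{1-\bar u}\quad(1\leq j\leq m),
\]
and let the other entries be zero.

By the choice of counts in item 5, a chain row $k$ below level $L$ has total $M_k$, row $p_1$ has total $M_{p_1}-e$, and $z^*(Q)=M_{p_2}+e$. A linking column has total $1/v_\ell$ by Lemma \ref{lem:E}. Using (\ref{eq:stat}) and (\ref{eq:e}), the observed sets other than single cells have the following ratios:
\[
\begin{array}{c|ccccc}
S&\text{chain row }k\neq p_2&Q&\text{linking column }\ell&C_j\times\{2\}&C_j\times\{3\}\\\hline
x_S/z^*(S)&u_k&\bar u&v_\ell&(1-\bar u)/(m-1)&(1-\bar u)/m
\end{array}
\]
The slacks can now be read off.
\begin{itemize}
\item In linking and plain columns, nonempty cells have slack $0$, and empty cells have slack $1-u_k-v_\ell\geq1/2$.
\item In column 2 the slack is $1-u_k-(1-\bar u)\,|\{j\geq2:k\in C_j\}|/(m-1)$. It is zero for $k_*$ and $p_1$. It is positive for the other rows of $C_1$, since each misses some $C_j$ with $j\geq2$. It is positive for the other rows outside $C_1$, since they have $u_k<\bar u$.
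\item In column 3 the slack is zero for $k_*$ and for $p_1,\dots,p_m$. It is positive for any other row, since that row has $u_k\leq\bar u$ and misses at least one $C_j$. It is at least $3/4$ for a row that lies in no $C_j$.
\end{itemize}
By Lemma \ref{lem:kkt}, $\bz^*$ is a maximizer, and another maximizer can differ from it only at $(k_*,3)$, $(k_*,2)$ and $(p_1,2)$. These entries are determined in turn by the totals of $C_1\times\{3\}$, of $Q$, and of row $p_1$. Row $k_*$ has total $e>0$, and every other row and every column has total at least $1$. Hence \ref{R1} holds.

\textbf{Part 5 (the two estimates)} Consider the last sum in (\ref{eq:N}) at the maximizer. Row $k_*$ is supported on column 2, so it contributes at most $T$. Column 3 is supported on the rows $p_j$, so it also contributes at most $T$. The remaining cells contribute at most $1$ per row. Thus $\hat N\leq n+2T+n_A\leq2n$.

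Take $T$ large enough that $n\leq T^2$, and let $n^{-2^L}\leq\delta\leq1$. By (\ref{eq:e}), $e\leq\sqrt\delta\leq\eta$. Three bounds follow from Lemma \ref{lem:floor}, with constants independent of $T$ and $\delta$.
\begin{itemize}
\item $z^\delta_{k_*,3}\geq\delta/(2\eta)$. For $\eta\leq1/2$ this follows from parts (a) and (c), because the cell is empty and has slack zero at $\bz^*$. For $\eta>1/2$ it follows from $z^\delta_{k_*,3}\geq\delta$.
\item $z^\delta_{k_*,:}=O(\eta)$. The nonempty cells of $Q$ lie outside row $k_*$, and their total in $\bz^*$ is $z^*(Q)-e$, where $z^*(Q)\leq5R$. For $\eta\leq1/2$, part (c) gives
\[
z^\delta_{k_*,:}\leq(1+2\eta)z^*(Q)-(1-2\eta)(z^*(Q)-e)\leq e+20R\eta.
\]
For $\eta>1/2$, part (b) gives $z^\delta(Q)\leq(J+2)\,5R$.
\item $z^\delta_{:,3}=O(1)$. By part (b), each set $C_j\times\{3\}$ has total at most $(J+2)z^*(C_j\times\{3\})$. The remaining cells of the column have slack at least $3/4$, so their total is at most $4J/3$.
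\end{itemize}
Hence $\omega^\delta_{k_*,3}$ is at least a constant times $\delta/\eta^2=1/J$. Lemma \ref{lem:kkt} gives $f^\delta_{k_*}\geq T$ and $g_3^\delta\geq T$. Therefore $N^\delta\geq T^2\omega^\delta_{k_*,3}\geq cn^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof3}

The degree two case of \cite[Theorem 1]{jpt} will be used in the following form. Suppose a single point of $\mathbb R^\nu$, $\nu\geq2$, is the solution set of $r$ polynomial equations and weak inequalities of degree at most $2$, with integer coefficients of absolute value at most $H$. Then a polynomial with the same bounds either vanishes at that point, or has absolute value there at least
\begin{equation}\label{eq:jpt}
\left(2^{4+\nu/2}\max\{H,2\nu+2r\}\right)^{-\nu4^\nu}.
\end{equation}

\begin{proof}
Let $P$ be the support of $\bz^*$. If $|P|>s$, some nonzero vector $\mathbf w$ supported on $P$ has $w(S)=0$ for every observed $S$. The slacks vanish on $P$, so $\sum_iw_i=\sum_Sx_Sw(S)/z^*(S)=0$. Adding a small multiple of $\mathbf w$ to $\bz^*$ then contradicts \ref{R1}. Hence $|P|\leq s$.

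Set $z_i=0$ outside $P$, and consider the system
\[
\lambda_S\,z(S)=x_S\quad(S\text{ observed}),\qquad z_i\geq0\ \text{ and }\ \sum_{S\ni i}\lambda_S=1\quad(i\in P).
\]
A solution is a stationary point of the concave function $F_{1,1}$ restricted to these coordinates. It is therefore a maximizer, and equals $\bz^*$. So the solution set is a single point, with $\nu\leq2s$, $r\leq3s$ and $H\leq n$. Since $s\leq n$ and $n\geq5$, (\ref{eq:jpt}) shows that every row and column total of $\bz^*$ is at least
\[
(160\cdot2^sn)^{-2s16^s}\geq n^{-2s(s+5)16^s}\geq n^{-256^s}=:2\mu.
\]

The hypothesis on $\delta$ implies $\sqrt\delta\leq4\sqrt c\,\varepsilon\mu^2/n^2$, because $4+4\cdot256^s\leq2^{11s}$. For small enough $c$, this gives $\eta\leq1/2$, and Lemma \ref{lem:cells} shows that all row and column totals of $\bz^\delta$ are at least $\mu$. Lemma \ref{lem:N} then gives $|N^\delta-\hat N|=O(n^3\sqrt\delta/\mu^2)$. This is at most $\varepsilon n\leq\varepsilon\hat N$ for small enough $c$.
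\end{proof}

\section{Supporting Results}

The first lemma records the usual optimality conditions for self-consistent estimates; compare \cite{gg}.

\begin{lemma}\label{lem:kkt}
Let $F$ be as in (\ref{eq:F}), with nonnegative real counts. A point $\bz\geq0$ at which $F$ is finite is a maximizer if and only if $\sigma_i(\bz)\geq0$ and $z_i\sigma_i(\bz)=0$ for all $i$. All maximizers have the same totals on observed sets and the same slacks. They satisfy $\sum_iz_i=\sum_Sx_S$ and $z(S)\geq x_S$.
\end{lemma}
\begin{proof}
The first statement gives the Kuhn--Tucker conditions for a concave function on the orthant. If two maximizers differed on the total of an observed set, their midpoint would be better, by strict concavity of the logarithm. These totals determine the slacks. Summing $z_i\sigma_i=0$ over $i$ gives the overall total. Finally, $\sigma_i\geq0$ for any $i\in S$ gives $z(S)\geq x_S$.
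\end{proof}

\begin{lemma}\label{lem:floor}
Let $F$ be any of the three functions for an integer data set. Let $\bz^*$ be a maximizer, and let $\bz^\delta$ be the maximizer after flooring. Write $\sigma^*=\sigma(\bz^*)$ and $\sigma^\delta=\sigma(\bz^\delta)$, both computed with the original counts. For observed $S$, put $\rho_S=z^\delta(S)/z^*(S)$.
\begin{enumerate}[label=(\alph*)]
\item For all $i$, $\sigma_i^\delta\geq0$. If $\{i\}$ is not observed, then $z_i^\delta\geq\delta/\sigma_i^\delta\geq\delta$.
\item All terms in the following inequality are nonnegative:
\[
\sum_{S:\,x_S>0}x_S\left(\rho_S-2+\rho_S^{-1}\right)+\sum_i\sigma_i^*z_i^\delta+\sum_i\sigma_i^\delta z_i^*\leq\eta^2.
\]
In particular $\rho_S\leq J+2$.
\item If $\eta\leq1/2$, then $|\rho_S-1|$, $|\rho_S^{-1}-1|$ and $|\sigma_i^\delta-\sigma_i^*|$ are all at most $2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $\bz^\delta$ is positive and stationary for the floored counts, so
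\[
\sigma_i^\delta=\sum_{S\ni i:\,x_S=0}\frac\delta{z^\delta(S)}.
\]
Together with $\sigma_i^\delta\leq1$, this proves (a). It also gives $\sum_i\sigma_i^\delta z_i^\delta\leq J\delta=\eta^2$. By (\ref{eq:slack}),
\[
\sum_i(\sigma_i^\delta-\sigma_i^*)(z_i^\delta-z_i^*)
=\sum_{S:\,x_S>0}x_S\left(\frac1{z^*(S)}-\frac1{z^\delta(S)}\right)\big(z^\delta(S)-z^*(S)\big)
=\sum_{S:\,x_S>0}x_S\left(\rho_S-2+\rho_S^{-1}\right).
\]
Expanding the left side and using $\sigma_i^*z_i^*=0$ proves (b).

Since $x_S\geq1$, part (b) gives $|\rho_S^{1/2}-\rho_S^{-1/2}|\leq\eta$. Both square roots are then at most $1+\eta$, which proves the first two bounds in (c). The third follows because the ratios $x_S/z^*(S)$ over $S\ni i$ sum to at most $1$.
\end{proof}

\begin{lemma}\label{lem:cells}
Suppose the data are regular and $\eta\leq1/2$. Let $D$ be the largest absolute difference between $\bz^\delta$ and $\bz^*$ in a cell, a row total or a column total. Then $D=O(n\eta)$. In the standard layout, $D\leq7n\eta$.
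\end{lemma}
\begin{proof}
By \ref{R1}, $\bz^*$ is the only solution of
\begin{equation}\label{eq:linear}
\bz\geq0,\qquad z(S)=z^*(S)\quad(S\text{ observed}),\qquad\sum_iz_i=\sum_iz_i^*.
\end{equation}
The table $\bz^\delta$ is nonnegative. It violates the equation for $S$ by at most $2\eta z^*(S)\leq2\eta n$, and the last equation by at most $\eta^2$. Hoffman's theorem \cite{hoffman} bounds the distance from any point to the solution set of a feasible linear system by a constant times its largest violation, where the constant depends only on the coefficient matrix. A fixed layout has finitely many such matrices, which proves the first claim.

In the standard layout, form a network with arcs from a start node to each row, from each row to each column, from each column to an end node, and from the end node back to the start. The differences in row totals, cells, column totals and the overall total form a circulation. Decompose it into simple cycles with positive weights, each traversing its arcs in the direction given by the sign of the circulation. Mark the arcs of observed sets, and the return arc.

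Every cycle uses a marked arc, since otherwise adding it to $\bz^*$ would give a second solution of (\ref{eq:linear}). The sum of the weights is therefore at most the total absolute flow on marked arcs. Cells, rows and columns contribute at most $2\eta n$ each, so this total is at most $6\eta n+\eta^2\leq7\eta n$. No arc carries more than the sum of the weights.
\end{proof}

\begin{lemma}\label{lem:N}
In the setting of Lemma \ref{lem:cells}, suppose all row and column totals of $\bz^*$ and $\bz^\delta$ are at least $\mu>0$. Then
\[
|\omega^\delta_{k,\ell}-\omega^*_{k,\ell}|\leq\frac{3D}{\mu^2},\qquad
|N^\delta-\hat N|\leq\eta^2+\frac{3n^2D}{4\mu^2}+\frac{3n^2\eta}{2\mu}.
\]
\end{lemma}
\begin{proof}
On the segment from $\bz^*$ to $\bz^\delta$, all margins are at least $\mu$, and so $\omega_{k,\ell}\leq1/\mu$. Differentiating $\omega_{k,\ell}$ along the segment gives three terms, each of absolute value at most $D/\mu^2$. This proves the first bound.

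The first three sums in (\ref{eq:N}) change by at most $\eta^2$ in total. There is at least one matched record, so $\sum_kf_k+\sum_\ell g_\ell\leq n$ both before and after flooring. Hence $\sum_{k,\ell}f_kg_\ell\leq n^2/4$ in both cases. By \ref{R2} and Lemma \ref{lem:floor}(c), $|f_k^\delta g_\ell^\delta-f_k^*g_\ell^*|\leq6\eta f_k^*g_\ell^*$. The last sum in (\ref{eq:N}) thus changes by at most
\[
\sum_{k,\ell}f_k^\delta g_\ell^\delta\,|\omega^\delta_{k,\ell}-\omega^*_{k,\ell}|+6\eta\sum_{k,\ell}f_k^*g_\ell^*\,\omega^*_{k,\ell}
\leq\frac{n^2}4\left(\frac{3D}{\mu^2}+\frac{6\eta}\mu\right).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:E}
For $\xi_1,\xi_2,\xi_3<1$, define
\[
E(\xi_1,\xi_2,\xi_3)=\min_v\Big[-\log v-\sum_{i=1}^3\log(1-\xi_i-v)\Big],
\]
with the minimum taken over those $v$ for which all logarithms are defined. Write $w_i=1-\xi_i-v$ at the minimizer. Then $E$ is smooth, symmetric and convex, it is nonnegative on $[0,1)^3$, and
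\[
\frac1v=\sum_{i=1}^3\frac1{w_i},\qquad\partial_iE=\frac1{w_i}.
\]
On $[0,1/4]^3$ one has $v\leq1/4$ and $0<\partial_1\partial_2\partial_3E<2$.
\end{lemma}
\begin{proof}
Call the bracket $\Phi(\boldsymbol\xi,v)$. It is jointly convex, symmetric in $\boldsymbol\xi$, and nonnegative when $\boldsymbol\xi\geq0$. It has $\partial_v^2\Phi>0$ and tends to infinity at both ends of the range of $v$. So the minimizer is unique and smooth, and the stated properties of $E$ follow. The two identities follow from $\partial_v\Phi=0$. On $[0,1/4]^3$, the first gives $1/v\geq3/(1-v)$. Hence $v\leq1/4$ and $w_i\geq1/2$.

Put $\pi_i=v/w_i$, so that $\pi_1+\pi_2+\pi_3=1$. Implicit differentiation gives $\partial_iv=-\theta_i$, where
\[
\theta_i=\frac{\pi_i^2}{1+\pi_1^2+\pi_2^2+\pi_3^2}\in(0,\pi_i^2).
\]
Let $\mathbf t_i$ be the direction that increases $\xi_i$ at rate $1$ and decreases $v$ at rate $\theta_i$. Then $\partial_1\partial_2E=\nabla^2\Phi[\mathbf t_1,\mathbf t_2]$. Derivatives of the $\mathbf t_i$ point along the $v$ axis, and differentiating $\partial_v\Phi=0$ shows that $\nabla^2\Phi$ pairs that axis with each $\mathbf t_j$ to give zero. Consequently
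\[
\partial_1\partial_2\partial_3E=\nabla^3\Phi[\mathbf t_1,\mathbf t_2,\mathbf t_3]
=\frac{2\theta_1\theta_2\theta_3}{v^3}+\sum_{i=1}^3\frac{2(1-\theta_i)}{w_i^3}\prod_{j\neq i}\theta_j.
\]
Every term is positive. Using $\theta_i<\pi_i^2$ and $\pi_1\pi_2\pi_3\leq1/27$, the sum is at most
\[
\frac{2(\pi_1\pi_2\pi_3)^2}{v^3}\,(1+\pi_1+\pi_2+\pi_3)=\frac{4\pi_1\pi_2\pi_3}{w_1w_2w_3}\leq\frac{32}{27}<2.\qedhere
\]
\end{proof}

\end{document}
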